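# How Much Must Be Memorized When the Classifier Is Refitted?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pepin, Igel and Selvan describe which proportions of groups and labels a classifier has to memorize in order to close a fairness gap. If the base classifier stays fixed, a small relative equal opportunity gap requires only a small memorized mass. We show that no such guarantee survives when the base classifier is refitted to the unmemorized population, and we determine what replaces it. For $m$ equally large groups and $K$ equally frequent labels, the worst-case mass is exactly $1-1/\min(m,K)$ for equal opportunity and $1-1/K$ for statistical parity and equalized odds, however small the initial bias. For two groups, two labels and Bayes error $\eta$, the worst-case mass needed to shrink the equal opportunity gap to a fraction $\lambda$ of its value is exactly $\min\{1-\lambda,\ 1/2-2\eta^2\}$. Finally, for two groups it is NP-hard to tell whether the required mass is close to $0$ or close to its maximum $1/2$.

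## 1 Introduction

Group fairness metrics compare averages. A gap between two groups can therefore be closed by predicting perfectly on part of the population and leaving everybody else to a biased base classifier. Pepin, Igel and Selvan [1] call this *memorization*. They give linear conditions on the *composition* of the memorized subpopulation, meaning its proportions of groups and labels, under which the gap vanishes. From these they derive bounds on the memorized mass.

The coefficients in those conditions are statistics of the base classifier on the unmemorized data, and they may change with the choice of memorized data. The authors of [1] point this out, and suggest perturbation bounds or an iterative method as ways around it. We study how far these two suggestions can be taken for a natural form of dependence: the base classifier minimizes the error on the population that it actually serves. We call this *refitting*.

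Our contributions are the following.

1. We prove an upper bound on the mass needed for equal opportunity under refitting. For two equally large groups with uniform labels, half of the population always suffices (Theorem 6, Corollary 7).
2. For two groups and two labels, we find the exact worst-case trade-off between memorized mass, Bayes error and remaining bias (Theorem 8).
3. We give matching lower bounds for every number of groups and labels, for all three metrics of [1] (Theorems 9 and 10, Corollary 11). They hold for arbitrarily small initial bias, which rules out a perturbation bound in terms of that bias.
4. We show that the required mass is NP-hard to approximate, with the largest possible gap (Theorem 12). Unless P = NP, no efficient iterative method comes within a constant factor of it.

Two examples show the mechanism and its size.

**Example 1 (Laplace Noise).** Within one group, let labels $1$ and $2$ be equally likely, with feature densities $\frac12e^{-|x+\mu|}$ and $\frac12e^{-|x-\mu|}$. The Bayes error is $\eta=\frac12e^{-\mu}$. Leave fractions $u_1,u_2$ of the two labels unmemorized, with $4\eta^2<u_1/u_2<1/(4\eta^2)$. A fixed classifier now has error rates $\eta u_1$ and $\eta u_2$, which can be adjusted separately. A refitted classifier moves its threshold to $\frac12\log(u_1/u_2)$, and both error rates become $\eta\sqrt{u_1u_2}$. Throughout this range, memorization has no effect on how the errors are divided between the labels.

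**Example 2 (Budgeting a Repair).** A Bayes classifier has error rates $9.9\%$ and $10.1\%$ on the two labels in one group, and $10.1\%$ and $9.9\%$ in the other. All four combinations of group and label are equally frequent. If the classifier is held fixed, memorizing less than $1\%$ of the population equalizes the rates. The appendix gives a feature distribution with these rates for which more than $47\%$ is necessary under refitting.

**Related work.** The closest work is [1], from which we take the memorization model and the metrics. Our lower bounds do not contradict its identities, which involve the statistics of the base classifier after memorization. They limit what can be deduced from the statistics before memorization.

FairBatch [2] adjusts sampling weights by group and label, with retraining as an inner problem, and proves convergence for a single disparity. Zeng et al. [3] find resampling proportions under which the unconstrained Bayes classifier is fair. In both works the weights act only through training. Under memorization the same weights also multiply the error rates, and Example 1 shows that the two effects can cancel.

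Hardt et al. [4] obtain equal error rates by post-processing the classifier. Lazar Reich and Vijaykumar [5] obtain them by designing the scores given to a loss-minimizing decision maker. Madras et al. [6] train a classifier together with a rule for deferring to an expert. That an absent disclosure is itself informative is a classical theme in economics [7]. We know of no earlier bounds on the memorized mass under refitting.

Our tools are standard. They include Kakutani's theorem, which is used in a similar way in performative prediction [8], the integral representation of binary Bayes risks (see [9]), and the constant shares of Cobb–Douglas functions.

## 2 Setting and Notation

An instance has features $X$, a group $A\in[m]$ and a label $Y\in[K]$, where $m,K\ge2$. When $m=2$ we call the groups $+$ and $-$. We write $p_y^a:=\mathbb P(A=a,Y=y)>0$, and call the distribution *balanced* if $p_y^a=1/(mK)$ for all $a,y$.

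The variable $D$ equals $1$ on memorized instances and $0$ otherwise. A *plan* is an array $u\in[0,1]^{m\times K}$ of unmemorized fractions:
$$\mathbb P(D=0\mid X,A=a,Y=y)=u_y^a,\qquad p_D:=\mathbb P(D=1)=\sum_{a,y}p_y^a(1-u_y^a).$$
Choosing a plan amounts to choosing the mass and composition of [1], and then sampling at random within each group and label. In the balanced case $p_D=1-|u|/(mK)$, where $|u|$ is the sum of the entries of $u$.

A base classifier $h$ is a possibly randomized function of $(X,A)$. The final prediction is $\hat Y=Y$ if $D=1$ and $\hat Y=h(X,A)$ if $D=0$. The confusion matrices of $h$, its error rates, and the error rates of $\hat Y$ are
$$C^a_{y,\hat y}:=\mathbb P(h=\hat y\mid A=a,Y=y),\qquad \ell_y^a:=1-C^a_{y,y},\qquad e_y^a:=u_y^a\ell_y^a .$$
The set $\mathcal L$ of attainable arrays $\ell$ is compact and convex, by weak-* compactness of the set of randomized classifiers.

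**Definition 3 (Refitting).** A base classifier is *refitted* to $u$ if it minimizes $\mathbb P(\hat Y\ne Y)=\sum_{a,y}p_y^au_y^a\ell_y^a$. A *design* is a plan together with a classifier refitted to it. A *problem* is a distribution together with an initial classifier $h_0$ refitted to $u\equiv1$, that is, a Bayes classifier.

A design may break ties in any way, so our lower bounds hold for every tie-breaking rule. They also hold for classifiers that do not see $A$, since $A$ can be made a function of $X$.

**Definition 4 (Fairness Gaps).** With maxima taken over all groups $a,b$ and labels $y,\hat y$,
$$\begin{aligned}
\Delta\mathrm{s.p.}&:=\max\,\bigl|\mathbb P(\hat Y=\hat y\mid A=a)-\mathbb P(\hat Y=\hat y\mid A=b)\bigr|,\\
\Delta\mathrm{eq.odds}&:=\max\,\bigl|\mathbb P(\hat Y=\hat y\mid A=a,Y=y)-\mathbb P(\hat Y=\hat y\mid A=b,Y=y)\bigr|,\\
\Delta\mathrm{eq.opp.}&:=\max\,|e_y^a-e_y^b|.
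\end{aligned}$$

As in [1], equal opportunity constrains every label. For $K=2$ it therefore coincides with equalized odds.

**Definition 5 (Required Mass and Closeness).** Let $\delta$ be the equal opportunity gap of $h_0$ without memorization. For $\lambda\in[0,1]$, let $p^*(\lambda)$ be the infimum of $p_D$ over designs with $\Delta\mathrm{eq.opp.}\le\lambda\delta$. A base classifier is *$\varepsilon$-close* if $\min_a\ell_y^a\ge(1-\varepsilon)\max_a\ell_y^a$ for every $y$.

For comparison, suppose that $h_0$ has positive error rates and is held fixed. The cheapest way to equalize the rates lowers each of them to the smallest rate for its label, at mass
$$\sum_{a,y}p_y^a\Bigl(1-\frac{\min_b\ell_y^b}{\ell_y^a}\Bigr).\tag{1}$$
For two groups, this is the least mass allowed by the equal opportunity system of [1] with fixed coefficients. It is at most $\varepsilon$ when $h_0$ is $\varepsilon$-close.

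## 3 Results

We state the upper bounds first, then the matching lower bounds, and last the computational result. The proofs are collected in Appendix A.

The first theorem keeps what can be kept of (1). A small mass suffices if closeness persists over a whole range of plans, and a fixed mass suffices with no assumption at all.

**Theorem 6.** *Let $\varepsilon\in(0,1]$. Suppose that every classifier refitted to a plan in $[1-\varepsilon,1]^{m\times K}$ is $\varepsilon$-close. Then some design has $\Delta\mathrm{eq.opp.}=0$ and*
$$p_D\le\varepsilon\Bigl(1-\sum_y\min_ap_y^a\Bigr).$$
*For $\varepsilon=1$ the hypothesis always holds.*

**Corollary 7.** *Every balanced problem satisfies*
$$p^*(\lambda)\le\min\Bigl\{1-\lambda,\ 1-\frac1{\min(m,K)}\Bigr\}.$$
*Moreover, some design with $p_D=1-1/K$ makes all three gaps vanish.*

The term $1-\lambda$ is the cost of memorizing a uniformly random sample, without regard to group or label. One might expect a well-chosen composition to do much better when the bias is small. The next theorem shows that, in the worst case, it gains nothing until the mass reaches $1/2-2\eta^2$. At that mass the entire gap can be removed.

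**Theorem 8.** *Let $m=K=2$ and $\eta\in(0,1/2)$.*

*(i) If the problem is balanced and $h_0$ has error at least $\eta$ in each group, then for all $\lambda\in[0,1]$*
$$p^*(\lambda)\le\min\{1-\lambda,\ \tfrac12-2\eta^2\}.$$

*(ii) For every $\varepsilon>0$ there is a balanced problem in which $h_0$ is $\varepsilon$-close, has error exactly $\eta$ in each group, and for all $\lambda\in[0,1]$*
$$p^*(\lambda)\ge\min\{1-\lambda,\ \tfrac12-2\eta^2-\varepsilon\}.$$

With many labels the saving of $2\eta^2$ disappears. Corollary 7 is then tight for every $\lambda$, at every error rate up to $1/2$.

**Theorem 9.** *Let $m\ge2$, $\eta\in(0,1/2]$ and $\varepsilon>0$. For all sufficiently large $K$ there is a balanced problem in which $h_0$ is $\varepsilon$-close, has error within $\varepsilon$ of $\eta$, and for all $\lambda\in[0,1]$*
$$p^*(\lambda)\ge\min\{1-\lambda,\ 1-1/m\}-\varepsilon .$$

We next fix both $m$ and $K$. For complete removal of the bias, none of the constants in Corollary 7 can be lowered. In these examples the error rate tends to zero with $\varepsilon$, which Theorem 8 shows to be unavoidable when $m=K=2$.

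**Theorem 10.** *Let $m,K\ge2$ and $\varepsilon\in(0,1)$.*

*(i) There is a balanced problem in which $h_0$ is $\varepsilon$-close and*
$$p^*(0)\ge1-\frac1{\min(m,K)}-\varepsilon .$$

*(ii) There is a balanced problem in which $h_0$ satisfies $C^a_{y,\hat y}\ge(1-\varepsilon)C^b_{y,\hat y}>0$ for all $a,b,y,\hat y$, and every design with $\Delta\mathrm{s.p.}=0$ or $\Delta\mathrm{eq.odds}=0$ has*
$$p_D\ge1-\frac1K-\varepsilon .$$

The dependence on group sizes in Theorem 6 is also optimal as $K$ grows. With a minority of $1\%$, an arbitrarily small bias can force the memorization of almost $99\%$ of the population.

**Corollary 11.** *Let $p_y^a=p^a/K$ for arbitrary group sizes $p^a$, and let $K\ge m$. Then $p^*(0)\le1-\min_ap^a$ for every problem. For every $\varepsilon>0$, some problem with $\varepsilon$-close $h_0$ has $p^*(0)\ge1-\min_ap^a-1/K-\varepsilon$.*

An iterative method could still hope to find a cheap design whenever one exists. The last theorem excludes this for efficient methods, even when the distribution is known exactly.

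**Theorem 12.** *Fix a rational $\eta\in(0,1/3]$ and $\varepsilon\in(0,1/4)$. Consider balanced problems with two groups and a finite feature space, given as tables of rational numbers, in which $h_0$ is $\varepsilon$-close and has error within $\varepsilon$ of $\eta$. The number of labels is part of the input. It is NP-hard to distinguish*
$$p^*(0)\le\varepsilon\qquad\text{from}\qquad p^*(0)\ge\tfrac12-\varepsilon .$$

By Corollary 7 the constant $1/2$ cannot be increased. Refitting on a table takes one maximization per feature value. The theorem therefore covers every method that alternates polynomially many refits with polynomial-time updates of the composition.

## 4 Conclusion

For a fixed base classifier, the memorized mass needed for equal opportunity tends to zero with the relative bias. Under refitting, its worst case is a constant fraction of the population, and we have determined that fraction for all three metrics. Refitting also replaces the linear programs of [1] by a problem that is NP-hard to approximate.

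The lower bounds concern memorized subpopulations that are specified by their composition. They do not apply to a designer who can select individual errors of the base classifier. They are also worst-case statements, and Theorem 6 gives a condition under which a small mass is enough.

We leave two questions open. One is the exact worst case for fixed $K\ge3$ at a fixed error rate. The other is whether the design guaranteed by Theorem 6 can be found efficiently.

## A Proofs

**Proof of Theorem 6.** Kakutani's theorem states that a correspondence from a nonempty compact convex subset of $\mathbb R^d$ to itself has a fixed point if it has a closed graph and nonempty convex values.

Let $Z$ be the set of nonnegative arrays $z$ with $\sum_az_y^a=1$ for each $y$. Define the plan
$$u(z)_y^a:=1-\varepsilon+\varepsilon\,\frac{z_y^a}{\max_bz_y^b},$$
which depends continuously on $z$. Map $(z,\ell)\in Z\times\mathcal L$ to the set
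$$\operatorname*{argmin}_{z'\in Z}\sum_{a,y}{z'}_y^a\,u(z)_y^a\,\ell_y^a\ \times\ \operatorname*{argmin}_{\ell'\in\mathcal L}\sum_{a,y}p_y^a\,u(z)_y^a\,{\ell'}_y^a .$$
Both objectives are jointly continuous and linear in the variable being minimized, so there is a fixed point $(z,\ell)$. The array $\ell$ belongs to a classifier refitted to $u=u(z)$, which is $\varepsilon$-close by hypothesis.

Fix $y$ and let $b$ maximize $z_y^b$, so that $u_y^b=1$. Every group with $z_y^a>0$ minimizes $e_y^a$ over $a$, and $b$ is one of these groups. A group with $z_y^a=0$ has
$$e_y^a=(1-\varepsilon)\ell_y^a\le\ell_y^b=e_y^b,$$
so it attains the minimum too. Hence $\Delta\mathrm{eq.opp.}=0$. For each label, one group is not memorized at all and the others are memorized at rate at most $\varepsilon$. This gives the bound on $p_D$. ∎

**Proof of Corollary 7.** For $u\equiv\lambda$ the classifier $h_0$ is still refitted, and all error rates are multiplied by $\lambda$. Theorem 6 with $\varepsilon=1$ gives the bound $1-1/m$. Finally, memorize all labels but one and always predict the remaining label. Then $\hat Y=Y$ and $p_D=1-1/K$. All gaps vanish because $Y$ is independent of $A$. ∎

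**Preliminaries for the remaining proofs.** From now on, labels are uniform within each group. Refitting then means minimizing $\sum_ye_y^a$ separately in each group. We call the minimum the *risk* $R^a(u^a)$. As a function on the nonnegative orthant, it is continuous, concave, nondecreasing and homogeneous of degree one. For $K=2$, the constant classifiers show that $R^a(u_1,u_2)\le\min(u_1,u_2)$.

We use two facts from convex analysis [10, Chapter D].

- If $R(u)$ is the minimum of $u\cdot\ell$ over a compact convex set, then at a positive $u$ the minimizers $\ell$ are exactly the supergradients of $R$.
- The supergradients of a minimum of finitely many differentiable concave functions are the convex combinations of the gradients of the *active* ones, meaning those that attain the minimum.

We build the feature space of a group as a disjoint union of *components*, each carrying part of the feature distribution of some labels. Any remaining mass of a label goes to a feature value of its own, where it causes no error. A classifier is refitted exactly when it is optimal on every component, and errors add over components.

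The simplest component is a *point*, on which each label $y$ has some mass $\mu_y$. A refitted classifier predicts a label that maximizes $u_y\mu_y$, and we say that this label *wins* the point. Every other label $y$ receives error $u_y\mu_y$. Our other components come from the following standard representation.

**Lemma 13.** *Let $R:[0,\infty)^2\to[0,\infty)$ be continuous, concave, nondecreasing and homogeneous of degree one, with $R(u)\le\min(u_1,u_2)$. Then $R$ is the risk of a component on two labels, each of which has mass at most $1$ there.*

*Proof.* Let $r(s):=R(s,1)$. Since $r$ is concave and $0\le r(s)\le\min(s,1)$, its right derivative $r'$ is nonincreasing, is at most $1$, and tends to $0$. Define a measure on $(0,\infty)$ by $\nu((s,\infty))=r'(s)$. Then $r(s)=\int\min(s,t)\,\nu(dt)$. Give label $1$ the measure $\nu(dt)$ and label $2$ the measure $t\,\nu(dt)$. Their masses are $r'(0+)\le1$ and $\lim_{s\to\infty}r(s)\le1$. The risk is $\int\min(u_1,tu_2)\,\nu(dt)=R(u)$. ∎

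Dividing both measures by $K$ gives a component with risk $R/K$ and masses at most $1/K$.

For $c,\alpha\in(0,1)$ put
$$F_{c,\alpha}(u):=\min\{u_1,\ u_2,\ c\,u_1^\alpha u_2^{1-\alpha}\},\qquad \rho:=c^{1/(1-\alpha)} .$$
Consider a component with this risk and a plan $u\in[0,1]^2$. For each of the three functions $f$ in the minimum, call $u_1\partial_1f/f$ its *share*. The shares are $1$, $0$ and $\alpha$. When the risk is positive, the two facts above show that $e_1/(e_1+e_2)$ is a convex combination of the active shares. If the function $u_1$ is active, then $u_1\le cu_1^\alpha$, so the risk is at most $\rho$. Consequently every refitted classifier satisfies
$$e_1\le\alpha F_{c,\alpha}(u)\ \text{ if }F_{c,\alpha}(u)>\rho,\qquad\text{and}\qquad e_1\le\alpha F_{c,\alpha}(u)+\rho\ \text{ always.}\tag{2}$$
At $u=(1,1)$ the errors are $(c\alpha,\,c(1-\alpha))$. We also have $F_{c,\alpha}(u)\ge c\min(u_1,u_2)$.

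**Proof of Theorem 8(i).** By Corollary 7, it is enough to show that $p^*(0)\le\frac12-2\eta^2$. Let $c:=\min_aR^a(1,1)\ge2\eta$. We find a design with zero gap in which two entries of $u$ equal $1$ and the other two are at least $c^2$. It has $p_D\le1-(2+2c^2)/4\le\frac12-2\eta^2$.

*Smooth risks.* Assume first that $R^\pm$ are smooth with positive partial derivatives on the open quadrant, and that $c<1$. By symmetry let $R^-(1,1)=c$. Put $\sigma^a:=u_1\partial_1R^a/R^a$. By Euler's identity $\sigma^a\in(0,1)$, and the errors of group $a$ are $(\sigma^aR^a,\,(1-\sigma^a)R^a)$. It therefore suffices to give both groups the same $R$ and the same $\sigma$.

For $r\in[c^2,c]$ define $s_1^a(r)$ and $s_2^a(r)$ by
$$R^a(s_1^a(r),1)=r=R^a(1,s_2^a(r)).$$
These numbers exist and lie in $[r,1]$, because $R^a\le\min(u_1,u_2)$ and $r\le R^a(1,1)$. They are unique and depend smoothly on $r$. Let $\sigma_1^a(r)$ and $\sigma_2^a(r)$ be the values of $\sigma^a$ at the two points.

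If $\sigma_y^+(r)=\sigma_z^-(r)$ for some $r$ and some $y,z\in\{1,2\}$, the corresponding points form the desired plan. Otherwise each of the four differences $\sigma_y^+-\sigma_z^-$ has a constant nonzero sign on $[c^2,c]$. At $r=c$, both points of group $-$ equal $(1,1)$. This leaves two cases.

Suppose that $\sigma^-(1,1)$ lies between $\sigma_1^+(c)$ and $\sigma_2^+(c)$. Follow the boundary of the unit square from $(s_1^+(c),1)$ through $(1,1)$ to $(1,s_2^+(c))$. Along this path $R^+\ge c$, and at some point $\sigma^+=\sigma^-(1,1)$. Multiply that point by $c/R^+\le1$. The resulting point $u^+$ has risk $c$ and the same $\sigma^+$, and its entries are at least $c$. Together with $u^-=(1,1)$ it forms the desired plan.

In the other case all four differences have the same sign. After exchanging the labels if necessary, $\sigma_1^+<\sigma_2^-$ on $[c^2,c]$. Implicit differentiation gives
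$$\frac{d\log(s_1^+s_2^-)}{d\log r}=\frac1{\sigma_1^+}+\frac1{1-\sigma_2^-}>\frac1{\sigma_1^+}+\frac1{1-\sigma_1^+}\ge4 .$$
Integrating from $c^2$ to $c$ yields
$$s_1^+(c^2)\,s_2^-(c^2)<c^4\,s_1^+(c)\,s_2^-(c)\le c^4 .$$
Both factors on the left are at least $c^2$, so this case cannot occur.

*General risks.* For $n\ge2$, let $\xi_1,\xi_2$ be independent with a smooth density supported in $[1-1/n,1]$, and set
$$R_n^a(u):=\Bigl(1-\frac1n\Bigr)\,\mathbb E\,R^a(\xi_1u_1,\xi_2u_2)+\frac1n\,\frac{u_1u_2}{u_1+u_2}.$$
These functions are concave, homogeneous and at most $\min(u_1,u_2)$. They satisfy the assumptions of the smooth case and converge to $R^a$ locally uniformly.

The smooth case supplies plans $u_n$ and gradients $\ell_n^a=\nabla R_n^a(u_n^a)$ that give equal errors. The gradients lie in $[0,1]^2$, since $u_y\partial_yR_n^a\le R_n^a\le u_y$. Pass to a subsequence along which $u_n\to u$ and $\ell_n\to\ell$. Two entries of $u$ equal $1$, and all are at least $c^2>0$. The supergradient inequality passes to the limit, so $\ell^a$ is a supergradient of $R^a$ at $u^a$. Thus $\ell$ belongs to a refitted classifier, and $u_y^+\ell_y^+=u_y^-\ell_y^-$ for both labels. ∎

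**Proof of Theorem 8(ii).** Put $c:=2\eta$, and take $\alpha<1/2$ close to $1/2$. Choose $\beta\in(\alpha,1/2)$ so close to $1/2$ that
$$\delta:=c(1-2\beta)\quad\text{satisfies}\quad2\delta<(1-2\alpha)\rho .\tag{3}$$
By Lemma 13 there is a balanced distribution with risks
$$R^+(u):=\min\{F_{c,\alpha}(u),\ c(\beta u_1+(1-\beta)u_2)\},\qquad R^-(u_1,u_2):=R^+(u_2,u_1).$$
Call the added function the *linear piece*. It is active at $(1,1)$. We can therefore choose $h_0$ with error rates $(c\beta,\,c(1-\beta))$ in group $+$ and the reverse in group $-$. This classifier has error $\eta$ in each group and gap $\delta$. It is $\varepsilon$-close once $\alpha$ is close enough to $1/2$.

Take a design with gap at most $\lambda\delta$, and let $r^\pm$ be its risks. Then $|r^+-r^-|\le2\delta$.

*Case 1: one risk is at most $\rho$.* Then both are at most $\rho':=\rho+2\delta$. The linear piece is at least $cu_1^\beta u_2^{1-\beta}$, by the inequality of arithmetic and geometric means. Hence on $[0,1]^2$ we have $R^\pm(u)\ge\min\{u_1u_2,\ c(u_1u_2)^{1-\alpha}\}$. It follows that in each group
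$$u_1+u_2\le1+u_1u_2\le1+\max\{\rho',\ (\rho'/c)^{1/(1-\alpha)}\}.\tag{4}$$
As $\alpha\to1/2$ we have $\rho'\to c^2$, and the right-hand side tends to $1+c^2$. So $p_D\ge\frac12-2\eta^2-\varepsilon$ for $\alpha$ close enough to $1/2$, independently of $\lambda$.

*Case 2: both risks exceed $\rho$.* Put $\sigma^+:=e_1^+/r^+$ and $\sigma^-:=e_2^-/r^-$. In group $+$ the function $u_1$ is inactive. The linear piece can be active only if $u_1\le u_2$, since otherwise $u_1^\beta u_2^{1-\beta}>u_1^\alpha u_2^{1-\alpha}$. When it is active, its share is therefore at most $\beta$ and its value is at least $c(u_1+u_2)/2$. It follows that $\sigma^+\le\beta$, and that $\sigma^+>\alpha$ requires the linear piece to be active. The same holds in group $-$ with the labels exchanged.

Now
$$(1-2\sigma^+)r^++(1-2\sigma^-)r^-=(e_2^+-e_2^-)+(e_1^--e_1^+)\le2\lambda\delta .$$
Both terms on the left are nonnegative, so (3) forces $\sigma^\pm>\alpha$. The linear piece is thus active in both groups, and the left-hand side is at least $(1-2\beta)c|u|/2=\delta|u|/2$. Hence $|u|\le4\lambda$, which means $p_D\ge1-\lambda$. ∎

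**Proof of the claims in Example 2.** Take $R^+=F_{c,\alpha}$ with $c=0.2$ and $\alpha=0.495$, and exchange the labels in group $-$. The initial error rates are as stated, and (1) equals $1/101$. A design with zero gap has common errors $e_1,e_2$ and common risk $r=e_1+e_2$. If $r>\rho$, then (2) applied to both groups gives $r\le2\alpha r$, which is impossible. So (4) holds with $\rho'=\rho<0.0414$. It gives $u_1+u_2<1.045$ in each group, and hence $p_D>0.47$. ∎

**Proof of Theorem 9.** Fix a small $\zeta\in(0,1/2]$ and put $\theta:=1-\zeta$. Divide the labels into *blocks* of size $m$, leaving between $2$ and $m+1$ *spare* labels. Index the groups, and the labels inside each block, by $\mathbb Z/m\mathbb Z$. In group $a$, label $a$ of each block is called *special*. Group $a$ has the following points:

- for each block, a point on which labels $a$ and $a+1$ of that block have mass $\theta\eta$;
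- one *common* point, on which every non-special label, including the spare ones, has mass $\eta$.

No label uses more than mass $2\eta\le1$. Let $h_0$ give each block point to label $a+1$, and the common point to a uniformly random spare label. Special labels then have error rate $\theta\eta$, and the other block labels have rate $\eta$. Spare labels have the same rate in all groups. So $h_0$ is $\zeta$-close and $\delta=\zeta\eta$. Its error is within $\zeta+(m+1)/K$ of $\eta$.

Take a design with gap at most $\lambda\delta$. Call a block *good* if none of its labels wins a common point with probability above $\zeta^2$. At most $m/\zeta^2$ blocks are not good. In a good block,
$$e_y^a\ge(1-\zeta^2)\eta\,u_y^a\qquad\text{for }y\ne a.\tag{5}$$
The special label can lose its block point only if $u_a^a\le u_{a+1}^a$. Hence
$$e_a^a\le\theta\eta\,u_{a+1}^a\le\kappa\,e_{a+1}^a,\qquad\kappa:=\frac{\theta}{1-\zeta^2}=\frac1{1+\zeta}.$$

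This has two consequences. First, $e_a^a\le e_{a+1}^a\le e_{a+1}^{a+1}+\delta$. Going around the cycle, the numbers $e_a^a$ differ by at most $(m-1)\delta$. Any two of the $m^2$ error rates in the block therefore differ by at most $(m+1)\delta$. Second,
$$(1-\kappa)\sum_ae_{a+1}^a\le\sum_a(e_{a+1}^a-e_a^a)=\sum_a(e_{a+1}^a-e_{a+1}^{a+1})\le m\lambda\delta .$$
So one of the rates is at most $\lambda\delta/(1-\kappa)=(1+\zeta)\lambda\eta$, and all of them are at most $(\lambda+(m+2)\zeta)\eta$. By (5), all non-special entries of $u$ in the block are at most $\lambda+O(m\zeta)$.

If $u_a^a\le u_{a+1}^a$ for every $a$, the special entries obey the same bound. Otherwise some $e_a^a$ is zero. All rates in the block are then at most $(m+1)\delta$, and by (5) all non-special entries are $O(m\zeta)$. In both cases the average of $u$ over the block is at most $\max\{\lambda,1/m\}+O(m\zeta)$. Therefore
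$$p_D\ge\min\{1-\lambda,\ 1-1/m\}-O(m\zeta)-\frac{m^2/\zeta^2+m+1}{K},$$
with an absolute implied constant. Choose $\zeta$ small and then $K$ large. ∎

**Proof of Theorem 10(i).** If $m\le K$, partition $[K]$ into nonempty sets $T_1,\dots,T_m$. If $m>K$, let $T_a=\{a\}$ for $a\le K$ and $T_a=\{1\}$ otherwise. In both cases the first $\min(m,K)$ sets partition $[K]$. The sizes $t_a:=|T_a|$ satisfy $1\le t_a<K$ and $\sum_at_a=\max(m,K)$.

Fix $\zeta\in(0,1/K)$, let $\eta>0$ be small, and put
$$\alpha_a:=(1-\zeta)\frac{t_a}K,\qquad c_a:=\frac{\eta K^2}{t_a(K-t_a)},\qquad\bar\rho:=\max_ac_a^{1/(1-\alpha_a)} .$$
For fixed $\zeta$ we have $\bar\rho=o(\eta)$ as $\eta\to0$. Group $a$ has the following components:

- for each $i\in T_a$ and $j\notin T_a$, a component with risk $F_{c_a,\alpha_a}(u_i,u_j)/K$;
- for each two labels outside $T_a$, a point on which both have mass $\zeta\eta$.

For small $\eta$ we have $c_a<1$, and each label uses mass at most $(K-1)/K+K\zeta\eta\le1$.

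Let $h_0$ be any Bayes classifier. A label in $T_a$ has error rate $(K-t_a)c_a\alpha_a/K=(1-\zeta)\eta$. A label outside $T_a$ has error rate
$$\frac{t_ac_a(1-\alpha_a)}K=\eta\Bigl(1+\frac{\zeta t_a}{K-t_a}\Bigr)$$
from the first kind of component, and at most $K\zeta\eta$ from the points. All rates thus lie in $[(1-\zeta)\eta,\,(1+2K\zeta)\eta]$. So $h_0$ is $\varepsilon$-close if $\zeta$ is small, whatever the value of $\eta$.

Take a design with zero gap. It has common error rates $e_y$ and common risk $r=\sum_ye_y$. Summing (2) over the components of group $a$ gives
$$\sum_{i\in T_a}e_i\le\alpha_ar+K\bar\rho .$$
Summing over the sets of the partition gives $r\le(1-\zeta)r+K^2\bar\rho$. Hence $r\le K^2\bar\rho/\zeta$.

In group $a$, any two labels $y,z$ that are not both in $T_a$ share a component. Its risk is at least $\zeta\eta\min(u_y^a,u_z^a)$, because $c_a/K\ge4\eta/K\ge\zeta\eta$. Thus
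$$\min(u_y^a,u_z^a)\le s:=\frac{K^2\bar\rho}{\zeta^2\eta}.$$
The set of labels with $u_y^a>s$ therefore has at most one element or is contained in $T_a$. This shows that
$$\sum_yu_y^a\le t_a+Ks .\tag{6}$$
It follows that $p_D\ge1-\max(m,K)/(mK)-s=1-1/\min(m,K)-s$. Finally, $s\to0$ as $\eta\to0$. ∎

**Proof of Theorem 10(ii).** Fix $\alpha<1/2$ with $\alpha/(1-\alpha)\ge1-\varepsilon$, and let $c\le\varepsilon$ be small. For every two labels $i<j$, give group $1$ a component with risk $F_{c,\alpha}(u_i,u_j)/K$. Give every other group a component with risk $F_{c,\alpha}(u_j,u_i)/K$. The initial confusion matrices have off-diagonal entries $c\alpha/K$ or $c(1-\alpha)/K$, and diagonal entries in $[1-c,1]$. They satisfy the stated inequality.

Take a design with risks $r^a$, and write $E_{ij}^a:=\mathbb P(\hat Y=j\mid A=a,Y=i)$. The component on $i<j$ has risk $r_{ij}^a=E_{ij}^a+E_{ji}^a$. By (2),
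$$E_{ij}^1-E_{ji}^1\le-(1-2\alpha)r_{ij}^1+\frac{2\rho}K,\qquad E_{ij}^a-E_{ji}^a\ge(1-2\alpha)r_{ij}^a-\frac{2\rho}K\quad(a\ne1).$$
Consider
$$\Phi^a:=K\,\mathbb E[\hat Y-Y\mid A=a]=\sum_{i<j}(j-i)(E_{ij}^a-E_{ji}^a).$$
Since $1\le j-i\le K$, we obtain $\Phi^1\le-(1-2\alpha)r^1+K^2\rho$, and $\Phi^a\ge(1-2\alpha)r^a-K^2\rho$ for $a\ne1$.

Because $Y$ is independent of $A$, equalized odds implies statistical parity, and statistical parity implies that all $\Phi^a$ are equal. In that case
$$r^1+r^a\le\frac{2K^2\rho}{1-2\alpha}=o(c)\qquad(a\ne1,\ c\to0).$$
On the other hand, the risk of each group is at least $c/K$ times the second largest entry of its plan. So in each group all entries but one are $o(1)$, and $p_D\ge1-1/K-o(1)$. ∎

**Proof of Corollary 11.** The upper bound is Theorem 6 with $\varepsilon=1$. For the lower bound, use the construction of Theorem 10(i) with $t_a=K-m+1$ for a smallest group and $t_a=1$ for the others. Group sizes affect neither refitting nor the gap, so (6) still holds. It gives
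$$1-p_D\le\sum_ap^a\frac{t_a}K+s\le\min_ap^a+\frac1K+s ,$$
and $s$ can be made arbitrarily small. ∎

**Proof of Theorem 12.** We reduce from 3-SAT. Let the formula have $n$ variables and $M$ clauses. Fix a small rational $\zeta\in(0,1/10]$ and set
$$N:=\lceil n/\zeta\rceil,\qquad\tau:=\frac{\zeta\eta}{NM},\qquad w:=\frac{\tau}{3\eta}<\zeta,\qquad L:=\Bigl\lceil\frac2{w\zeta}\Bigr\rceil .$$

*Construction.* There are two spare labels and $L$ *modules*. Each module consists of $n$ *variable pairs* and $N$ *ordinary pairs* of labels. We write a pair as $(y,y')$. The labels of a variable pair stand for the two literals of one variable.

Group $-$ has the following points:

- for every pair, a *pair point* on which $y$ and $y'$ have mass $\eta$;
- a common point, on which the spare labels and the first label $y$ of every pair have mass $\eta$.

Group $+$ has the following points:

- for every variable pair, a pair point on which $y$ and $y'$ have mass $(1-3\zeta)\eta$, and a *second point* on which $y$ has mass $2\eta$ and $y'$ has mass $\eta$;
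- for every ordinary pair, a pair point on which $y$ and $y'$ have mass $\eta-M\tau$;
- for every ordinary pair and every clause, a *clause point* on which $y$ and the literals of that clause in the same module have mass $\tau$;
- a common point, on which the spare labels and the second label $y'$ of every ordinary pair have mass $\eta$.

A literal has mass at most $NM\tau=\zeta\eta$ on clause points. No label uses more than mass $3\eta\le1$. The table has polynomial size.

Let $h_0$ split each common point evenly between the spare labels. It gives pair points to $y'$, second points to $y$, and each clause point to one of its literals. This is a Bayes classifier. In both groups, spare labels have error rate $\eta/2$ and ordinary labels have rate $\eta$. Literals have rate $\eta$ in group $-$, and a rate in $[(1-3\zeta)\eta,\,(1+\zeta)\eta]$ in group $+$. So $h_0$ is $3\zeta$-close, and its error is $\eta+O(\zeta)$.

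*Satisfiable formulas.* Fix a satisfying assignment. Set $u=1$ outside the variable pairs. In group $+$, set $(u_y,u_{y'})=(1,0)$ if the literal $y$ is true, and $(u_y,u_{y'})=(1/4,1)$ if $y'$ is true. Give each clause point to a true literal. Treat the common points and the pair points of ordinary pairs as $h_0$ does. These choices are optimal, and the spare and ordinary labels keep their equal error rates.

Consider a variable pair in group $+$. The true literal wins both the pair point and the second point. If $y$ is true, then $e_y^+\le\zeta\eta$ and $e_{y'}^+=0$. If $y'$ is true, then $\eta/2\le e_y^+\le3\eta/4$ and $e_{y'}^+\le\zeta\eta$. In both cases $e_{y'}^+\le e_y^+\le\eta$.

In group $-$, set $u_y=e_y^+/\eta$ and $u_{y'}=e_{y'}^+/\eta$. Give the pair point to $y$, which is optimal since $u_y\ge u_{y'}$. Label $y$ loses the common point and $y'$ loses the pair point, so their error rates equal those in group $+$. The gap is zero, and $p_D\le n/(n+N)\le\zeta$.

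*Unsatisfiable formulas.* Take any design with zero gap. Call a module *good* if none of its labels wins a common point with probability above $w$. At most $2/w\le\zeta L$ modules are not good.

Fix a pair $(y,y')$ in a good module. Write $u,u'$ for its plan entries in group $+$, and $v,v'$ for those in group $-$. Write $e,e'$ for its error rates, which are the same in both groups. In group $-$ we have $e\ge(1-w)\eta v$. We also have $e'\le\eta v$, because $e'\le\eta v'$ always and $e'=0$ if $v'>v$. Hence
$$e\ge(1-w)\eta v\qquad\text{and}\qquad e\ge(1-w)e' .\tag{7}$$

Suppose that the pair is a variable pair with $u,u'>1/2$. Then $y$ wins the second point, so $e'\ge\eta u'$. Also
$$e\le(1-3\zeta)\eta u'+\zeta\eta\le(1-\zeta)\eta u' .$$
This contradicts (7), since $w<\zeta$. So the literals whose entry in group $+$ exceeds $1/2$ can be extended to a truth assignment. That assignment falsifies some clause, and all literals of this clause have entry at most $1/2$.

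Now let the pair be ordinary. The common point of group $+$ gives $e'\ge(1-w)\eta u'$. Together with (7), this yields
$$\max\{u',v\}\le\frac{e}{(1-w)^2\eta}.\tag{8}$$
We distinguish three cases.

1. If $u>u'$, then $y$ wins its pair point in group $+$, so $e\le M\tau\le\zeta\eta$. By (8), $u+u'+v+v'\le2+O(\zeta)$.
2. If $1/2<u\le u'$, then $y$ wins its point for the falsified clause. Thus $e\le(\eta-\tau)u\le(1-3w)\eta u'$. This contradicts (8), because $1-3w<(1-w)^2$.
3. If $u\le u'$ and $u\le1/2$, then $e\le\eta u\le\eta/2$, and (8) gives $u',v\le\frac12+O(\zeta)$. If $v'\le v$, the four entries sum to at most $2+O(\zeta)$. If $v'>v$, then $e'=0$, so $u=u'=0$ and the sum is at most $2$.

Every ordinary pair in a good module therefore has average plan entry at most $\frac12+O(\zeta)$. These pairs contain all but an $O(\zeta)$ fraction of the labels, so $p_D\ge\frac12-O(\zeta)$. All implied constants are absolute, and choosing $\zeta$ small in terms of $\varepsilon$ completes the reduction. ∎
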